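\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vc}[1]{\mathbf{#1}}

\title{Sparsity-aware shattering bounds for\\ maxima, medians and weighted votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attias and Kontorovich asked whether the fat-shattering dimension of an aggregate of $k$ real-valued classes is at most $O(\log k)$ times the sum of their dimensions, measured at the same scale. We prove this bound for the maximum, for every order statistic and for every weighted quantile, with no assumption on the classes. The rate is optimal. We also show that the bound fails for general rules: among continuous symmetric rules that commute with shifts and positive scalings, only the order statistics admit any bound at all. The proof certifies a few active units or a few blocks of inactive ones, and never determines the full activation pattern. As a consequence, weighted votes of $k$ partial concepts from a class of VC dimension $d\ge1$ have VC dimension $O(dk\log k)$, even though Sauer's lemma fails for such classes.
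\end{abstract}

\section{Introduction}
Many predictors are assembled from simpler ones by taking a maximum, a median or a vote. For binary classes the statistical cost of doing so is classical. A fixed Boolean combination of $k$ classes of VC dimension $d$ has dimension $O(dk\log k)$ \citep{blumer}. The same holds for weighted votes \citep{baum,freund}, and the logarithm is necessary \citep{eisenstat,csikos}. For real-valued classes, the role of the VC dimension is played by the fat-shattering dimension $\fat_\gamma$. The corresponding statement for an aggregation rule $G$ would be
\begin{equation}\label{eq:question}
\fat_\gamma\big(G(\cF_1,\dots,\cF_k)\big)\le C\,D\log(2k),\qquad D:=\sum_{j=1}^k\fat_\gamma(\cF_j),
\end{equation}
with $C$ a universal constant. This inequality was claimed for the maximum by \citet{akm19} in their work on robust learning. \citet{ak} point out that the proof is flawed. They study the rules that commute with shifts, ask as an open problem whether a bound of this form holds, and expect that it does at least for the maximum.

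The known bounds for general classes lose either a logarithm or the scale. At the same scale, the best bounds we know of are $O(D\log^2D)$ \citep[Theorem 1]{ak} and, for the maximum on a finite domain $\Omega$, $O(D\log k\log^2|\Omega|)$ \citep{akm22}. For classes bounded by $R$, covering estimates \citep{rv} give a factor $\log^{1+\varepsilon}(Rk/\gamma)$, but with the dimensions evaluated at a smaller scale $c\varepsilon\gamma$ \citep[Theorem 2]{ak}. At that scale they may be infinite.

The obstacle comes from function values that fall inside the margin. They turn a real-valued class into a \emph{partial} concept class, and the classical proof would begin by completing it to a small total class. This is impossible in general: there are partial classes of VC dimension one whose completions on $n$ points all have size at least $n^{(\log n)^{1-o(1)}}$ \citep{ahhm,balodis}.

\textbf{Our contributions.} We settle the question positively for the maximum and negatively for general rules, and we locate the boundary for symmetric rules. Our view of units as active or inactive follows the \emph{sparse local radius} analysis of \citet{ms}. An earlier analysis of ReLU networks required every pre-activation to stay away from zero \citep{nk}. Muthukumar and Sulam control a single order statistic instead, so that only a set of inactive units has to be stable, and they pay a binomial factor for the location of that set. We likewise leave the full activation pattern undetermined, and so avoid completing the classes.

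This yields \eqref{eq:question} for the maximum (Theorem~\ref{thm:max}), for all order statistics and weighted quantiles (Theorem~\ref{thm:main}), and, with $D+k+1$ in place of $D$, for quantiles whose weights are also learned (Theorem~\ref{thm:weights}). We then characterize the continuous shift-commuting rules that admit any bound (Theorem~\ref{thm:dichotomy}). Table~\ref{tab:results} summarizes the results. For arbitrary max--min formulas, our upper bound remains one logarithm above \eqref{eq:question}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Rule & Previous bound at scale $\gamma$ & This work\\
\midrule
Maximum, minimum & $O(D\log^2D)$ & $O(D\log k)$, tight\\
Any order statistic & $O(D\log^2D)$ & $O(D\log k)$, tight\\
Any weighted quantile & $O(D\log^2D)$ & $O(D\log k)$\\
Any max--min formula & $O(D\log^2D)$ & $O(D\log^2k)$\\
Mean, midrange & see Section~\ref{sec:limits} & no bound exists\\
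\bottomrule
\end{tabular}
\caption{Fat-shattering dimension of an aggregate of $k\ge2$ classes.}
\label{tab:results}
\end{table}

\textbf{Manuscript organization.} Section~\ref{sec:warm} introduces the method on the maximum. Section~\ref{sec:main} contains the main results. Section~\ref{sec:limits} gives lower bounds and the characterization, and Section~\ref{sec:conclusion} concludes. Proofs that are not in the main text appear in Appendix~\ref{app:proofs}.

\subsection{Notation and definitions}
We write $[k]=\{1,\dots,k\}$, and $\log$ is the natural logarithm. Vectors are bold, $\vc 1$ is the all-ones vector, and $z_{(r)}$ is the $r$-th largest entry of $\vc z\in\R^k$. The scale $\gamma>0$ is fixed throughout.

\begin{definition}[Fat-shattering dimension]
A class $\cF\subseteq\R^\Omega$ $\gamma$-shatters $x_1,\dots,x_n$ if there are thresholds $t_1,\dots,t_n$ such that for every $\vc y\in\{0,1\}^n$ some $f\in\cF$ satisfies
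\[
f(x_i)\ge t_i+\gamma\ \text{ if } y_i=1,\qquad f(x_i)\le t_i-\gamma\ \text{ if } y_i=0.
\]
The supremum of such $n$ is $\fat_\gamma(\cF)$.\footnote{\citet{ak} require only that the supremum of the achievable margins be at least $\gamma$. Our results also hold under that convention. For the upper bounds, restrict the classes to a finite shattered set and use a scale $\gamma'<\gamma$ so close to $\gamma$ that no $\cF_j$ shatters an additional subset. The counterexamples are finite classes, for which the conventions agree.}
\end{definition}

A \emph{rule} is a map $G:\R^k\to\R$. It \emph{commutes with shifts} if $G(\vc z+t\vc 1)=G(\vc z)+t$ for all $t$. It is \emph{homogeneous} if $G(\lambda\vc z)=\lambda G(\vc z)$ for all $\lambda>0$, and \emph{symmetric} if it is invariant under permutations of its arguments.

\begin{definition}[Lattice rules and weighted quantiles]
A lattice rule, or max--min formula, has the form $G(\vc z)=\max_{S\in\mathcal S}\min_{j\in S}z_j$, where $\mathcal S$ is a nonempty family of nonempty subsets of $[k]$. For weights $w_j\ge0$ and $0<\theta\le\sum_jw_j$, the weighted quantile $Q_{\vc w,\theta}$ is the lattice rule with $\mathcal S=\{S:\sum_{j\in S}w_j\ge\theta\}$.
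\end{definition}

In particular $Q_{\vc 1,r}(\vc z)=z_{(r)}$. In this notation, the sparse local radius of \citet{ms} at sparsity level $s$ is $\max\{0,-z_{(k-s+1)}\}$, where $\vc z$ holds the normalized pre-activations of a layer.

\subsection{Aggregation framework}\label{sec:framework}
Let $\cF_1,\dots,\cF_k\subseteq\R^\Omega$ be nonempty classes, with $D<\infty$ as in \eqref{eq:question}. Their aggregate is
\[
G(\cF):=\big\{x\mapsto G(f_1(x),\dots,f_k(x))\ :\ f_j\in\cF_j\big\}.
\]
Fix points $x_1,\dots,x_n$ and thresholds $t_1,\dots,t_n$. We view $f_j$ as a unit and describe its behavior by $h_j\in\{0,1,*\}^n$, where
\[
h_j(i)=\begin{cases}
1\quad\text{(active)}&\text{if } f_j(x_i)\ge t_i+\gamma,\\
0\quad\text{(inactive)}&\text{if } f_j(x_i)\le t_i-\gamma,\\
*\quad\text{(undecided)}&\text{otherwise.}
\end{cases}
\]
Let $\cH_j$ be the set of all $h_j$ arising from $\cF_j$. A partial class $\cV\subseteq\{0,1,*\}^n$ \emph{shatters} $I\subseteq[n]$ if its restrictions to $I$ include all of $\{0,1\}^I$. Every set shattered by $\cH_j$ has size at most $\fat_\gamma(\cF_j)$.

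The \emph{activation pattern} at $x_i$ is $\vc u=(h_1(i),\dots,h_k(i))$. Replacing all of its stars by $0$ gives $\vc u^-$, and replacing them by $1$ gives $\vc u^+$. A lattice rule commutes with every nondecreasing map applied entrywise, and in particular with thresholding. Therefore, if $G(f_1,\dots,f_k)$ realizes the label $y_i$ with margin $\gamma$, then
\begin{equation}\label{eq:label}
y_i=1\ \Longrightarrow\ G(\vc u^-)=1,\qquad\qquad y_i=0\ \Longrightarrow\ G(\vc u^+)=0.
\end{equation}

\section{Warm up: sparsity in the maximum}\label{sec:warm}
For the maximum, a positive label is explained by one active unit and a negative label by $k$ inactive units. Naming the active unit costs $\log k$, while naming the inactive set costs nothing. We will show that one of the two explanations is always worth its cost.

To measure worth, let $\sh(\cV)$ be the number of sets shattered by $\cV$. The empty set is shattered exactly when $\cV\neq\emptyset$. Write $\cV^{i,b}=\{h\in\cV:h(i)=b\}$. As observed by \citet{ahhm},
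\begin{equation}\label{eq:split}
\sh(\cV^{i,0})+\sh(\cV^{i,1})\le\sh(\cV).
\end{equation}
Indeed, a set shattered by either subclass avoids $i$, and if $I$ is shattered by both then $\cV$ also shatters $I\cup\{i\}$. Put $p=\sh(\cV^{i,1})/\sh(\cV)$. Learning that a unit is active multiplies $\sh$ by $p$, and learning that it is inactive multiplies $\sh$ by at most $1-p$.

\begin{definition}[Certification scheme]\label{def:scheme}
A certificate is a vector $\vc c\in\{0,1,*\}^k$. A pattern $\vc u$ confirms $\vc c$ if $u_j=c_j$ whenever $c_j\neq*$. The weight of $\vc c$ at $\vc p\in[0,1]^k$ is
\[
\pi_{\vc p}(\vc c):=\prod_{j:\,c_j=1}p_j\prod_{j:\,c_j=0}(1-p_j).
\]
A scheme of order $\alpha\ge1$ assigns to every $\vc p$ a set $\cC(\vc p)$ of certificates such that
\begin{equation}\label{eq:mass}
\sum_{\vc c\in\cC(\vc p)}\pi_{\vc p}(\vc c)^\alpha\le\frac14.
\end{equation}
A pattern is \emph{quiet} at $\vc p$ if it confirms no member of $\cC(\vc p)$. The scheme \emph{resolves} a lattice rule $G$ if for every $\vc p$ there is $b(\vc p)\in\{0,1\}$ such that
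\[
G(\vc u^-)\le b(\vc p)\le G(\vc u^+)\qquad\text{for all patterns $\vc u$ that are quiet at $\vc p$.}
\]
\end{definition}

By \eqref{eq:label}, the label of a quiet pattern must equal $b(\vc p)$. Any other pattern confirms a certificate, and \eqref{eq:mass} says that the resulting decrease in $\sh$ pays for naming it.

\begin{lemma}\label{lem:master}
If a lattice rule $G$ is resolved by a scheme of order $\alpha$, then
\[
\fat_\gamma(G(\cF))\le8\alpha D\log(8\alpha k).
\]
\end{lemma}

The lemma, proved in Appendix~\ref{app:master}, reduces the problem to a statement about a single point that no longer involves the classes.

\begin{theorem}\label{thm:max}
If $G$ is the maximum or the minimum, then $\fat_\gamma(G(\cF))\le24D\log(24k)$.
\end{theorem}
\begin{proof}
We resolve the maximum with $\alpha=3$. If $\sum_jp_j^3\le1/4$, let $\cC(\vc p)$ contain the $k$ certificates that declare one unit active. A quiet pattern then has $\vc u^-=\vc 0$, so $b(\vc p)=0$ works.

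Otherwise $\sum_jp_j\ge4^{-1/3}$. Let $\cC(\vc p)$ contain only the certificate that declares all units inactive. Its cubed weight is at most $\exp(-3\cdot4^{-1/3})<1/4$. A quiet pattern has $\vc u^+\ne\vc 0$, so $b(\vc p)=1$ works. Lemma~\ref{lem:master} gives the bound, and negating the classes gives it for the minimum.
\end{proof}

\section{A sparsity-aware theory of aggregation}\label{sec:main}
The median is harder. Each label now has exponentially many possible explanations, and about half of the units may be undecided. We handle this by grouping units into blocks, so that an inactive set can be described by a choice of blocks instead of a choice of units. The symmetry of the rule then makes the exact location of the active units irrelevant. The following definition measures how much symmetry is available.

\begin{definition}[Chain number]
Let $J$ be an ordered list of distinct indices in $[k]$. For $\vc a,\vc a'\in\{0,1\}^k$, write $\vc a\preceq_J\vc a'$ if $\sum_{j\in P}a_j\le\sum_{j\in P}a'_j$ for every prefix $P$ of $J$. The chain number of a lattice rule $G$ is the least $m$ for which $[k]$ can be partitioned into lists $J_1,\dots,J_m$ such that
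\[
\vc a\preceq_{J_\ell}\vc a'\ \text{ for all }\ell\in[m]\quad\Longrightarrow\quad G(\vc a)\le G(\vc a').
\]
\end{definition}

Lists of length one show that $m\le k$ for every lattice rule. Every weighted quantile has $m=1$. To see this, relabel so that $w_1\ge\dots\ge w_k$ and put $w_{k+1}=0$. Then $Q_{\vc w,\theta}(\vc a)=1$ exactly when $\vc w\cdot\vc a\ge\theta$, and
\begin{equation}\label{eq:abel}
\vc w\cdot\vc a=\sum_{\ell=1}^k(w_\ell-w_{\ell+1})\sum_{j\le\ell}a_j
\end{equation}
is nondecreasing in every prefix sum.

\subsection{Stability of activation counts}
We cannot afford to predict the state of each unit. The next lemma shows that we can predict the number of active units in every prefix, up to the freedom left by the undecided units.

\begin{lemma}\label{lem:sandwich}
Partition $[k]$ into lists $J_1,\dots,J_m$ and let $\alpha=8+\log_2m$. There are a scheme of order $\alpha$ and reference patterns $\boldsymbol\tau(\vc p)\in\{0,1\}^k$ such that every $\vc u$ that is quiet at $\vc p$ satisfies
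\[
\vc u^-\preceq_{J_\ell}\boldsymbol\tau(\vc p)\preceq_{J_\ell}\vc u^+\qquad\text{for all }\ell\in[m].
\]
\end{lemma}

The reference pattern need not be a completion of $\vc u$. It can disagree with many decided units, which is why the lower bound on completions does not apply. The proof is in Appendix~\ref{app:sandwich}.

\subsection{Sparsity-aware shattering bounds}
\begin{theorem}\label{thm:main}
Let $G$ be a lattice rule with chain number $m$, and let $\alpha=8+\log_2m$. For all classes $\cF_1,\dots,\cF_k$ and all $\gamma>0$,
\[
\fat_\gamma(G(\cF))\le8\alpha D\log(8\alpha k)=O\big(D\log(2k)\log(2m)\big).
\]
In particular, every order statistic and every weighted quantile satisfies
\[
\fat_\gamma(G(\cF))\le64\,D\log(64k).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sandwich} to lists that attain the chain number. Quiet patterns satisfy $G(\vc u^-)\le G(\boldsymbol\tau(\vc p))\le G(\vc u^+)$. The scheme therefore resolves $G$ with $b(\vc p)=G(\boldsymbol\tau(\vc p))$, and Lemma~\ref{lem:master} applies.
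\end{proof}

\paragraph{Sparsity.} The bound is uniform in the rank of the order statistic. It is the same whether a positive label needs one active unit, half of them or all of them. No assumption is made on how many units are undecided.

\paragraph{Scale.} Both sides use the same $\gamma$. The classes may be unbounded, and they may have infinite dimension at every smaller scale. The latter happens naturally for partial concept classes, as Section~\ref{sec:weights} explains.

\paragraph{Dependence on the rule.} For $m=k$ the theorem gives $O(D\log^2(2k))$ for all lattice rules, which is linear in $D$. This case amounts to a more careful count of completions, and the new mechanism matters when $m$ is small. For a maximum of $a$ minima over disjoint groups of size $b$, two applications of Theorem~\ref{thm:max} give $O(D\log(2a)\log(2b))$.

\paragraph{Comparison to related work.} The closest argument is that of \citet{ahhm}, on which the bound of \citet{ak} rests. It scans the domain, predicts each value using \eqref{eq:split}, and records the mistakes. One logarithm counts the mistakes and a second locates them. We use the same potential $\sh$, which goes back to \citet{pajor}. The difference is that we also record blocks of \emph{correct} predictions, and leave many mistakes unrecorded. Counting shattered sets under unbalanced splits appears in \citet{mv} and \citet{rv}, and weighted branching over possible explanations is familiar from online learning \citep{auerlong}. The prefix order is the classical order of regular Boolean functions \citep{muroga}. From \citet{ms} we take the view of units as active or inactive. We do not use any of their theorems.

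\subsection{Learning the weights}\label{sec:weights}
In boosting, the weights of the vote or of the median are fitted to the data \citep{freund,kegl}. The relevant class is then
\[
\mathcal Q(\cF):=\bigcup_{\vc w,\theta}Q_{\vc w,\theta}(\cF).
\]
There are $2^{\Theta(k^2)}$ distinct weighted quantiles, so a union bound over them is too expensive. However, the scheme of Lemma~\ref{lem:sandwich} depends only on the order of the weights.

\begin{theorem}\label{thm:weights}
For all classes $\cF_1,\dots,\cF_k$ and all $\gamma>0$,
\[
\fat_\gamma(\mathcal Q(\cF))\le72\,(D+k+1)\log(72k).
\]
\end{theorem}

\paragraph{Partial concept classes.} Encode the values $0,*,1$ of a partial concept as $-1,0,1$. Then $\fat_1$ equals the VC dimension of the partial class, while $\fat_{1/2}$ can be infinite. Under this encoding, $Q_{\vc w,\theta}$ is the weighted vote that is defined exactly when the abstaining voters cannot change the outcome. By Theorem~\ref{thm:weights}, all such votes of $k$ concepts from a partial class of VC dimension $d$ form a class of VC dimension at most
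\[
72\,(dk+k+1)\log(72k).
\]
This matches the order of the bound of \citet{freund} for total classes.

\section{Lower bounds and counterexamples}\label{sec:limits}
\paragraph{Tightness.} The rate of Theorem~\ref{thm:main} cannot be improved for any order statistic. This follows from the known lower bound for the maximum by padding.

\begin{proposition}\label{prop:tight}
Let $d,k\ge4$ and let each $\cF_j$ be the class of affine functions on $\R^d$, so that $D=k(d+1)$. For every $r\in[k]$, the rule $G(\vc z)=z_{(r)}$ satisfies $\fat_\gamma(G(\cF))\ge cD\log k$, where $c>0$ is universal.
\end{proposition}

\paragraph{Rules that admit no bound.} The restriction to lattice rules is also necessary, up to shifts of the coordinates.

\begin{theorem}\label{thm:dichotomy}
Let $G:\R^k\to\R$ be continuous and commute with shifts. Exactly one of the following holds.
\begin{enumerate}
\item \textbf{Bounded dimension.} $G$ is a lattice rule applied to finitely many shifted coordinates $z_j+c$, and $\fat_\gamma(G(\cF))\le C_GD$ for all classes, where $C_G$ depends only on $G$.
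\item \textbf{Unbounded dimension.} For every $n$ there are finite classes with $\fat_\gamma(\cF_j)\le1$ for all $j$ and $\fat_\gamma(G(\cF))\ge n$.
\end{enumerate}
If $G$ is homogeneous, then in the first case it is a lattice rule, and in the second case the classes can be chosen with values in $[-2\gamma,2\gamma]$. If $G$ is homogeneous and symmetric, the first case holds exactly when $G$ is an order statistic.
\end{theorem}

Together with Theorem~\ref{thm:main}, this answers the question for all continuous, symmetric, homogeneous rules that commute with shifts. The order statistics satisfy \eqref{eq:question}, and no other such rule satisfies any bound in terms of $D$ and $k$. For $k\ge2$, the failing rules include the mean and the midrange. They also include the median of an even number of values when it is defined by averaging the two middle ones.

Theorem~1 of \citet{ak} is stated for all rules that commute with shifts, including the mean. Its proof uses that an aggregate of completions is a completion of the aggregate. This is true for lattice rules, and Theorem~\ref{thm:dichotomy} shows that a restriction of this kind is needed in the statement.

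\section{Conclusion}\label{sec:conclusion}
Maxima, order statistics and weighted votes of real-valued classes obey the same $O(D\log k)$ law as their binary counterparts, with no loss of scale. The second logarithm in earlier bounds was the price of determining every unit, and these rules need only activation counts. Among continuous symmetric rules that commute with shifts and positive scalings, the order statistics are the only ones with this property. We have not determined the optimal rate for lattice rules of large chain number, whose worst case lies between $D\log k$ and $D\log^2k$.

\appendix
\section{Missing proofs}\label{app:proofs}

\subsection{From schemes to shattering bounds}\label{app:master}
Fix partial classes $\cH_1,\dots,\cH_k$ on $[n]$ as in Section~\ref{sec:framework}, a scheme of order $\alpha$, and a total order on certificates. A \emph{state} is a tuple $\cV=(\cV_1,\dots,\cV_k)$ of nonempty subclasses $\cV_j\subseteq\cH_j$. Its potential is
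\[
\Phi(\cV):=\prod_{j=1}^k\sh(\cV_j)\ge1.
\]

To each $\vc h=(h_1,\dots,h_k)\in\prod_j\cH_j$ and $\vc y\in\{0,1\}^n$ we associate a \emph{record} of length $n$. Start from the state $\cH=(\cH_1,\dots,\cH_k)$. For $i=1,\dots,n$, proceed as follows.
\begin{enumerate}
\item Compute $p^i_j=\sh(\cV_j^{i,1})/\sh(\cV_j)$ for each $j$, and let $\vc u=(h_1(i),\dots,h_k(i))$.
\item If $\vc u$ is quiet at $\vc p^i$, write a blank and keep the state.
\item Otherwise, let $\vc c$ be the first member of $\cC(\vc p^i)$ that $\vc u$ confirms. Write $(\vc c,y_i)$, and replace $\cV_j$ by $\cV_j^{i,c_j}$ for every $j$ with $c_j\ne*$.
\end{enumerate}
Each $h_j$ stays in $\cV_j$, so the subclasses remain nonempty. The first $i$ entries of a record determine the state after step $i$. In particular, the record determines $\vc p^1,\dots,\vc p^n$.

\begin{lemma}\label{lem:records}
The number of distinct records is at most $(3/2)^n\,\Phi(\cH)^\alpha$. Moreover, $\Phi(\cH)\le(enk/E)^E$ for every integer $E$ with $\max\{1,D\}\le E\le nk$.
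\end{lemma}
\begin{proof}
Let $M_i$ be the sum of $\Phi(\cV)^\alpha$ over all record prefixes of length $i$ that occur, where $\cV$ is the state determined by the prefix. Then $M_0=\Phi(\cH)^\alpha$.

Extending a prefix by a blank preserves the potential. By \eqref{eq:split}, extending it by $(\vc c,0)$ or by $(\vc c,1)$ multiplies the potential by at most $\pi_{\vc p^i}(\vc c)$. Condition \eqref{eq:mass} therefore gives
\[
M_i\le\Big(1+2\cdot\frac14\Big)M_{i-1}.
\]
Every complete record contributes at least $1$ to $M_n$, which proves the first claim.

For the second claim, a choice of one shattered set for each $\cH_j$ is a subset of $[n]\times[k]$ with at most $D$ elements. Hence $\Phi(\cH)\le\sum_{\ell\le E}\binom{nk}{\ell}\le(enk/E)^E$.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $n,k,E,\alpha\ge1$. If $(4/3)^n\le(enk/E)^{\alpha E}$, then $n\le8\alpha E\log(8\alpha k)$.
\end{lemma}
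\begin{proof}
Put $x=n/E$. Since $\log(4/3)>1/4$, the hypothesis gives $x/4\le\alpha(1+\log k+\log x)$. By concavity, $\log x\le\log(8\alpha)-1+x/(8\alpha)$. Thus $x/4\le\alpha\log(8\alpha k)+x/8$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Suppose that $G(\cF)$ $\gamma$-shatters $n$ points, and form the classes $\cH_j$ from these points and their thresholds. For each $\vc y\in\{0,1\}^n$, choose functions whose aggregate realizes $\vc y$, and let $\vc h^{\vc y}$ be the corresponding tuple of partial concepts.

The record of $(\vc h^{\vc y},\vc y)$ determines $\vc y$. If entry $i$ is not blank, it contains $y_i$. If it is blank, the pattern $\vc u$ at step $i$ is quiet, so $G(\vc u^-)\le b(\vc p^i)\le G(\vc u^+)$. By \eqref{eq:label} this forces $y_i=b(\vc p^i)$, and the record determines $\vc p^i$.

Lemma~\ref{lem:records} now gives $2^n\le(3/2)^n\Phi(\cH)^\alpha$. If $D=0$, then $\Phi(\cH)=1$ and so $n=0$. If $n<D$, there is nothing to prove. Otherwise take $E=D$ and apply Lemma~\ref{lem:solve}.
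\end{proof}

\subsection{Stability of activation counts}\label{app:sandwich}
\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Fix $\vc p$. Split each list into the sublist of indices with $p_j\le1/2$ and the sublist with $p_j>1/2$, keeping the order. A prefix of a list is the disjoint union of a prefix of each of its two sublists. It therefore suffices to treat the at most $2m$ sublists separately. For each sublist $J$ we define $\boldsymbol\tau$ on $J$, together with certificates supported on $J$, so that
\begin{itemize}
\item the sum of $\pi_{\vc p}(\vc c)^\alpha$ over these certificates is at most $1/(8m)$, and
\item a pattern that confirms none of them satisfies $\vc u^-\preceq_J\boldsymbol\tau\preceq_J\vc u^+$.
\end{itemize}
We then let $\cC(\vc p)$ be the union of these sets of certificates.

Exchanging the symbols $0$ and $1$ and replacing $p_j$ by $1-p_j$ preserves weights. It maps $\vc u^-,\boldsymbol\tau,\vc u^+$ to $\vc 1-\vc u^+,\vc 1-\boldsymbol\tau,\vc 1-\vc u^-$, so it also preserves the required pair of inequalities. We may thus assume that $p_j\le1/2$ for all $j\in J$.

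\emph{Blocks and the reference pattern.} Scan $J$ in order and cut it into consecutive blocks $B_1,B_2,\dots$, closing a block as soon as the sum of its $p_j$ reaches $1$. This sum lies in $[1,3/2]$ for a closed block. There may be one final unclosed block, whose sum is below $1$. Set $\tau_j=1$ if $j$ is the last index of a closed block with an even number, and $\tau_j=0$ otherwise.

\emph{Certificates.} For each integer $s\ge1$, include all certificates of the following two kinds. If there are fewer than $2s$ blocks, ``the first $2s$ blocks'' means all of them.
\begin{enumerate}
\item[(A)] Choose $s$ indices from the first $2s$ blocks and declare them active.
\item[(I)] Choose $s$ closed blocks among the first $2s$ blocks and declare all of their units inactive.
\end{enumerate}

\emph{Their weight.} We have $p_j^\alpha\le2^{1-\alpha}p_j$, so the sum of $p_j^\alpha$ over the first $2s$ blocks is at most $6s\,2^{-\alpha}$. Using $s!\ge(s/e)^s$ and $2^{-\alpha}=1/(256m)$, the certificates of kind (A) with parameter $s$ contribute at most
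\[
\frac{(6s\,2^{-\alpha})^s}{s!}\le\big(6e\,2^{-\alpha}\big)^s\le\Big(\frac1{15m}\Big)^s.
\]
A closed block $B$ satisfies $\prod_{j\in B}(1-p_j)^\alpha\le e^{-\alpha}\le2^{-\alpha}$. The certificates of kind (I) with parameter $s$ therefore contribute at most
\[
\binom{2s}{s}2^{-\alpha s}\le\Big(\frac1{64m}\Big)^s.
\]
Summing over $s\ge1$ gives a total of at most $\frac1{14m}+\frac1{63m}<\frac1{8m}$.

\emph{The prefix inequalities.} Suppose that $\vc u$ confirms none of these certificates. Let $P$ be a prefix of $J$ and put $s=\sum_{j\in P}\tau_j$. By the definition of $\boldsymbol\tau$, the prefix contains the closed blocks $B_1,\dots,B_{2s}$ and is contained in the first $2s+2$ blocks.

If $\sum_{j\in P}u^-_j>s$, then $\vc u$ has $s+1$ active units in the first $2(s+1)$ blocks. It would confirm a certificate of kind (A).

If $\sum_{j\in P}u^+_j<s$, then $s\ge1$, and fewer than $s$ of the blocks $B_1,\dots,B_{2s}$ contain an active or undecided unit. At least $s$ of them are entirely inactive, so $\vc u$ would confirm a certificate of kind (I).

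Both cases are excluded, and hence $\sum_{j\in P}u^-_j\le\sum_{j\in P}\tau_j\le\sum_{j\in P}u^+_j$.
\end{proof}

\subsection{Learning the weights}
\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Put $E=D+k+1$ and suppose that $\mathcal Q(\cF)$ $\gamma$-shatters $n\ge E$ points. For each labeling $\vc y$, choose $\vc w$, $\theta$ and functions that realize it. Let $J$ list $[k]$ in nonincreasing order of weight. Form the record of $(\vc h^{\vc y},\vc y)$ using the scheme of order $8$ that Lemma~\ref{lem:sandwich} provides for the single list $J$. By Lemma~\ref{lem:records}, the pair consisting of $J$ and the record takes at most
\[
k!\,(3/2)^n\,(enk/E)^{8E}
\]
values.

Fix one such pair. It determines the labels at the steps that are not blank, as well as the $n$ reference patterns $\boldsymbol\tau^i=\boldsymbol\tau(\vc p^i)\in\{0,1\}^k$. At a blank step, Lemma~\ref{lem:sandwich} and \eqref{eq:abel} give
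\[
\vc w\cdot\vc u^-\le\vc w\cdot\boldsymbol\tau^i\le\vc w\cdot\vc u^+.
\]
By \eqref{eq:label}, it follows that $y_i=1$ exactly when $\vc w\cdot\boldsymbol\tau^i\ge\theta$. The remaining labels are thus produced by a halfspace evaluated on a fixed list of points in $\R^k$. Halfspaces form a total class of VC dimension $k+1$. By Sauer's lemma, at most $(en/(k+1))^{k+1}$ labelings share the fixed pair.

The function $t\mapsto(enk/t)^t$ increases on $(0,nk]$, so
\[
k!\Big(\frac{en}{k+1}\Big)^{k+1}\le\Big(\frac{enk}{k+1}\Big)^{k+1}\le\Big(\frac{enk}{E}\Big)^{E}.
\]
Hence $2^n\le(3/2)^n(enk/E)^{9E}$. Lemma~\ref{lem:solve} with $\alpha=9$ completes the proof.
\end{proof}

\subsection{Lower bounds and counterexamples}
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For $d\ge4$, maxima of $\ell$ affine functions on $\R^d$ have $\fat_\gamma\ge c_0d\ell\log\ell$ at every scale, where $c_0>0$ is universal \citep[Theorem 8]{ak}. By negation, the same holds for minima.

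On a finite set of points, taking $r-1$ of the functions to be large constants makes $z_{(r)}$ the maximum of the other $k-r+1$. Taking $k-r$ of them to be very negative constants makes it the minimum of the other $r$. One of $k-r+1$ and $r$ is at least $k/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:obstruction}
Let $G$ commute with shifts and let $N=2^n$. Suppose that $\vc v^1,\dots,\vc v^N\in\R^k$ are zeros of $G$ such that $v^a_j\ne v^b_j$ for all $j$ and all $a\ne b$. Enumerate $\{-1,1\}^n$ as $\sigma^1,\dots,\sigma^N$, and define classes on $[n]$ by
\[
\cF_j=\{f^a_j:a\in[N]\},\qquad f_j^a(i)=\gamma\,\sigma^a(i)+v^a_j.
\]
Then $\fat_\gamma(\cF_j)\le1$ for all $j$, and $G(\cF)$ $\gamma$-shatters $[n]$.
\end{lemma}
\begin{proof}
Since $G$ commutes with shifts, $G(f^a_1(i),\dots,f^a_k(i))=\gamma\sigma^a(i)$. So $G(\cF)$ shatters $[n]$ with zero thresholds.

Suppose that $\cF_j$ shatters two points with thresholds $t$ and $t'$. Let $f_j^a$ realize the labels $(1,0)$ and let $f_j^b$ realize $(0,1)$, so that $a\neq b$. All values of $f_j^a$ are within $\gamma$ of $v^a_j$, which forces $t\le v^a_j\le t'$. Likewise $t'\le v^b_j\le t$. Hence $v^a_j=v^b_j$, a contradiction.
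\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We use the following representation theorem \citep[Proposition 2.2.2]{scholtes}. If a continuous function on $\R^k$ agrees at every point with one of finitely many affine functions, then it is a maximum of minima of those functions.

Call a family of zeros of $G$ \emph{separated} if any two of its members differ in every coordinate. If there are arbitrarily large separated families, Lemma~\ref{lem:obstruction} gives the second case.

Otherwise, take a separated family $\vc v^1,\dots,\vc v^N$ of maximum size. For any $\vc z$, the vector $\vc z-G(\vc z)\vc 1$ is a zero of $G$. By maximality it agrees with some $\vc v^a$ in some coordinate $j$, which means that $G(\vc z)=z_j-v^a_j$. The representation theorem then expresses $G$ as a lattice rule of the $kN$ shifted coordinates $z_j-v_j^a$. Adding a constant to a class does not change its dimension, so the dimensions of the $kN$ shifted classes sum to $ND$. Theorem~\ref{thm:main} gives $\fat_\gamma(G(\cF))\le C_GD$. This is the first case, and its bound excludes the second.

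Now let $G$ be homogeneous. Suppose that it has a zero $\vc v$ with no vanishing coordinate. Then the vectors $a\varepsilon\vc v$, for $a\in[2^n]$, form a separated family. For small $\varepsilon>0$, the classes of Lemma~\ref{lem:obstruction} take values in $[-2\gamma,2\gamma]$. If there is no such zero, then $\vc z-G(\vc z)\vc 1$ always has a vanishing coordinate. In that case $G(\vc z)\in\{z_1,\dots,z_k\}$ for all $\vc z$, and $G$ is a lattice rule by the representation theorem.

Finally, let $G$ be a symmetric lattice rule. Its restriction to $\{0,1\}^k$ is symmetric, monotone and nonconstant. So for some $r\in[k]$, it equals $1$ exactly when at least $r$ entries equal $1$. Since $G$ commutes with thresholding, $G(\vc z)\ge t$ exactly when at least $r$ entries of $\vc z$ are at least $t$. Hence $G(\vc z)=z_{(r)}$. Conversely, every order statistic falls in the first case by Theorem~\ref{thm:main}.
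\end{proof}

\end{document}
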